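\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage{hyperref}

\def\R{\mathbf{R}}
\def\E{\mathbf{E}}
\def\1{\mathbf{1}}
\def\Err{\mathcal{E}}
\def\F{\mathcal{F}}
\def\LL{\mathcal{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title[]{Accelerated Convex Optimization under Strong Growth in Normed Spaces: A Sharp Threshold and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study unconstrained smooth convex minimization in a general norm, with unbiased stochastic gradients whose variance in the dual norm is at most $\rho$ times the squared dual norm of the gradient. In Euclidean space, this strong-growth condition preserves Nesterov's $O(1/N^2)$ rate for every $\rho$. We show that the rate is preserved uniformly over all norms and strongly convex prox-functions if and only if $\rho<1$. For $\rho>1$, it is preserved uniformly over a family of norms exactly when the family is B-convex, and otherwise the optimal rate is $\Theta(1/N)$. We also determine the dimension-free minimax error, jointly in $N$ and $\rho\ge1$, for $\ell_q$-smooth functions with a minimizer in an $\ell_p$ ball, where $2\le p\le q<\infty$. Acceleration starts after about $\rho^{q/2}$ oracle calls, and from then on the error is of order $\rho^{1+q/2}/N^{1+2/p}$. The lower bounds hold for all randomized algorithms that access the objective only through the stochastic gradients.
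\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Nesterov's accelerated method \cite{Nes83,Nes05} minimizes a smooth convex function to error $O(1/N^2)$ with $N$ calls to a first-order oracle. The guarantee holds in any norm. It involves only the smoothness constant and the value of a strongly convex prox-function at a solution, so a well-chosen norm can save factors that grow with the dimension. For example, sign descent is steepest descent in the $\ell_\infty$ norm \cite{BPL20}, and spectral descent is its analogue for matrices \cite{CCC15}.

In large problems, gradients are usually sampled or compressed. A standard model for the resulting noise is the \emph{strong-growth} condition \cite{Pol87,SR13}, under which the variance is at most $\rho$ times the squared norm of the gradient. In Euclidean space such noise does not change the accelerated rate, whatever the value of $\rho$ \cite{VBS19}.

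Valls, Wang, Jiang and Tassiulas \cite{VWJT22} asked which stochastic oracles preserve the rate of an accelerated method. Their analysis is written for non-Euclidean norms and general prox-functions, and it leads to a condition on differences of consecutive gradients. However, their corollary on strong growth is restricted to the Euclidean norm and to $\rho<1$. In other norms, the results on state-dependent noise in \cite{IJLL23} apply to strong growth, but they give the rate $O(1/N)$. This leaves the question: in which geometries does strong growth preserve acceleration, and at what cost?

This paper answers the question for unconstrained problems. The restriction $\rho<1$, which mini-batching removes in Euclidean space, turns out to be the exact range in which acceleration holds uniformly over all norms. For $\rho>1$, the answer is decided by B-convexity, the property that governs the law of large numbers in normed spaces \cite{Bec62,Pis73}. Without it, no algorithm has a uniform guarantee better than $1/N$. For $\ell_q$ norms, we find the optimal dependence on both $N$ and $\rho$ in the ranges given in Theorem \ref{th:lq}. The accelerated rates are attained by Nesterov's method with one change: the gradient step is taken only at random times, and with a large batch.

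Sec.\ \ref{sec:results} states the main results and Sec.\ \ref{sec:approach} develops the technical approach. Sec.\ \ref{sec:applications} discusses compressed gradients and an extension to constraints. Related work and all proofs are in the supplementary material.

\section{Main Results}
\label{sec:results}

Let $X=(\R^n,\|\cdot\|)$ have dual norm $\|\cdot\|_*$. The objective $f:\R^n\to\R$ is convex and $L$-smooth w.r.t.\ $\|\cdot\|$, with a minimizer $y^\star$ and minimum value $f^\star$. Each oracle call at $x$ returns a fresh draw of a random vector $g(x)$ such that
\begin{align}
\E[g(x)]=\nabla f(x),\qquad \E\|g(x)-\nabla f(x)\|_*^2\le\rho\,\|\nabla f(x)\|_*^2 .
\label{eq:sg}
\end{align}
To measure the effect of averaging, let $\tau_m(X)\in[0,1]$ be the smallest number such that
\begin{align}
\E\Big\|\sum_{i=1}^m\epsilon_iw_i\Big\|_*^2\le\tau_m(X)^2\,m\sum_{i=1}^m\|w_i\|_*^2\qquad\text{for all }w_1,\dots,w_m,
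\label{eq:tau}
\end{align}
where the $\epsilon_i$ are independent random signs. A prox-function of order $2$ is a non-negative, $1$-strongly convex function. Higher orders are introduced in Definition \ref{def:prox}.

\begin{theorem}[Acceleration in any norm]
\label{th:upper}
Let $\phi$ be a prox-function of order $r\ge2$ with $\phi(y^\star)\le D$, where $D>0$, and suppose Eq.\ \eqref{eq:sg} holds. Choose $(b,\beta)$ in one of two ways:
\begin{itemize}
\item[(a)] $b=1$ and $\beta=\sqrt\rho$, if $\rho<1$;
\item[(b)] any integer $b\ge1$ with $16\rho\,\tau_b(X)^2\le1$, and $\beta=1/2$.
\end{itemize}
Then Algorithm \ref{al:main} makes $2K$ oracle calls in expectation and ensures
\begin{align}
\E[f(y_K)]-f^\star\le\frac{16\,\LL\,D^{2/r}}{K^{1+2/r}},\qquad\text{where}\quad\LL\coloneqq\frac{b\,(1+\sqrt\rho)^2}{(1-\beta)^2}\,L .
\label{eq:upper}
\end{align}
Twice this bound can be attained with at most $3K$ calls in every run.
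\end{theorem}

\begin{algorithm}[t]
\begin{algorithmic}[1]
\STATE \textbf{Input:} number of iterations $K$; $\phi$, $r$, $D$, $b$, $\beta$, $L$, $\LL$ as in Theorem \ref{th:upper}
\STATE \textbf{Set:} $y_0=v_0=\arg\min_u\phi(u)$; $A_0=0$; $s_0=0$; $a=(D/K)^{1-2/r}/(4\LL)$
\FOR{$k=1,\dots,K$}
\STATE $\alpha_k\leftarrow ak$; \ $A_k\leftarrow A_{k-1}+\alpha_k$; \ $x_k\leftarrow(A_{k-1}y_{k-1}+\alpha_kv_{k-1})/A_k$
\STATE $g_k\leftarrow$ one oracle call at $x_k$; \ $s_k\leftarrow s_{k-1}-\alpha_kg_k$
\STATE $v_k\leftarrow\arg\max_u\{\langle s_k,u\rangle-\phi(u)\}$
\IF{an independent coin with success probability $1/b$ succeeds}
\STATE $\bar g_k\leftarrow$ mean of $b$ new oracle calls at $x_k$
\STATE Select $y_k\in\arg\min_u\{(1-\beta)\langle\bar g_k,u\rangle+\frac L2\|u-x_k\|^2\}$
\ELSE
\STATE $y_k\leftarrow x_k$
\ENDIF
\ENDFOR
\STATE \textbf{return} $y_K$
\end{algorithmic}
\caption{}
\label{al:main}
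\end{algorithm}

The next two theorems concern all algorithms. An algorithm may be randomized and adaptive, and it may query any point of $\R^n$. It knows the parameters of the problem class, but it learns about $f$ only through $g$. The \emph{minimax error} of a class is the infimum, over algorithms that make at most $N\ge1$ calls, of the worst expected value of $f(y)-f^\star$ at the output $y$. The worst case is over objectives in the class and oracles that satisfy Eq.\ \eqref{eq:sg}.

Let $\F$ be a family of finite-dimensional normed spaces. For $X\in\F$ and a prox-function $\phi$ of order $2$ on $X$, consider the class with $L=1$ and $\phi(y^\star)\le1$. We write $\Err_\F(N,\rho)$ for the supremum of its minimax error over $X$ and $\phi$. We call $\F$ \emph{B-convex} if $\sup_{X\in\F}\tau_m(X)<1$ for some $m$.

\begin{theorem}[Threshold and dichotomy]
\label{th:dichotomy}
Let $\F$ be any family of finite-dimensional normed spaces.
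\begin{itemize}
\item[(i)] If $\rho<1$, then $\Err_\F(N,\rho)\le C(1-\rho)^{-2}N^{-2}$ for an absolute constant $C$.
\item[(ii)] If $\F$ is B-convex, then $\Err_\F(N,\rho)=O(N^{-2})$ for every fixed $\rho$.
\item[(iii)] If $\F$ is not B-convex, then $\Err_\F(N,\rho)=\Theta(N^{-1})$ for every fixed $\rho>1$.
\item[(iv)] For $\F=\{\ell_\infty^n\}_{n\ge1}$, we have $\Err_\F(N,1)=\Omega(1/(N\log 2N))$.
\end{itemize}
\end{theorem}

The family $\{\ell_q^n\}_{n\ge1}$ is B-convex for each $1<q<\infty$. The families of $\ell_1$, $\ell_\infty$, nuclear and spectral norms are not, since their duals contain every $\ell_1^m$ isometrically.

Finally, let $\Err_{p,q}(N,\rho)$ be the supremum over $n$ of the minimax error when $X=\ell_q^n$, $L=1$ and $\|y^\star\|_p\le1$. For general $L$ and $\|y^\star\|_p\le R$, the error is multiplied by $LR^2$.

\begin{theorem}[Minimax rates]
\label{th:lq}
Let $2\le p\le q<\infty$ and $\rho\ge1$. Up to factors that depend only on $p$ and $q$,
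\begin{align}
\Err_{p,q}(N,\rho)\asymp
\begin{cases}
1, & N\le\rho,\\[2pt]
(\rho/N)^{\theta}, & \rho<N<\rho^{q/2},\\[2pt]
\rho^{1+q/2}/N^{1+2/p}, & N\ge\rho^{q/2},
\end{cases}
\qquad\text{where}\quad\theta\coloneqq\frac{1/p-1/q}{1/2-1/q}.
\label{eq:lq}
\end{align}
The middle case is empty if $q=2$. For $q=\infty$, $2\le p\le\infty$ and $\rho\ge2$, the formula holds with the last case empty. For $1<q<2$ and $\rho\ge1$, we have $\Err_{q,q}(N,\rho)\asymp\min\{1,\rho^2/N^2\}$.
\end{theorem}

\textbf{Convergence properties and oracle complexity.} Take $p=2$ and $2<q<\infty$. After about $\rho$ calls, the optimal error decreases as $\rho/N$, which is the rate of stochastic gradient descent. No algorithm improves on that order until $N$ reaches $\rho^{q/2}$. From then on, the error is of order $\rho^{1+q/2}/N^2$. The start of the accelerated phase is postponed as $q$ grows, and for $q=\infty$ there is no such phase in the dimension-free sense.

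\textbf{Variance condition and practical implications.} In Euclidean space, a batch of size $O(\rho)$ brings the strong-growth constant below one. In $\ell_\infty$ geometry there is no dimension-free substitute for this reduction: the optimal rate is $O(1/N^2)$ for $\rho=0.99$ and $\Theta(1/N)$ for $\rho=1.01$. Even where batching works, using a full batch in every iteration gives a weaker guarantee. For $p=2<q$ it gives $\rho^q/N^2$, compared with the optimal $\rho^{1+q/2}/N^2$.

\textbf{Technical novelty.} Algorithm \ref{al:main} couples a gradient step with dual averaging, as in \cite{Nes05,AO17}. Valls et al.\ \cite{VWJT22} point out that such schemes leave freedom in the choice of $y_k$, and they leave open how to benefit from it. Here that freedom is useful because the two steps need different things. Dual averaging accepts any unbiased sample, while the gradient step is nonlinear and needs an accurate one. Running them at different frequencies replaces $b^2$ by $b(1+\sqrt\rho)^2$. Most of the work is in the two lower-bound constructions of Sec.\ \ref{sec:lower}.

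\textbf{Scope.} The lower bounds need a dimension that grows with $N$, and the oracle does not return function values. We do not determine the rate at $\rho=1$ for every family. We also do not cover $p<\min\{q,2\}$ or $p>q$.

\section{Technical Approach}
\label{sec:approach}

\subsection{Preliminaries}
We write $r'$ for the conjugate exponent of $r$, and $t_+=\max\{t,0\}$.

\begin{definition}[Smoothness]
A differentiable $f$ is $L$-smooth w.r.t.\ $\|\cdot\|$ if $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y\in\R^n$.
\end{definition}

\begin{definition}[Prox-function]
\label{def:prox}
A convex $\phi:\R^n\to[0,\infty)$ is a prox-function of order $r\ge2$ if $\phi(u)\ge\phi(v)+\langle s,u-v\rangle+\frac1r\|u-v\|^r$ for all $u,v$ and all $s\in\partial\phi(v)$.
\end{definition}

\subsection{Setup and approach overview}
We first bound the error without using the particular choice of $y_k$.

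\begin{lemma}
\label{le:potential}
Let $x_k$, $g_k$ and $v_k$ be as in Algorithm \ref{al:main}. For any square-integrable points $y_k$, each selected by the end of iteration $k$,
\begin{align}
A_K\,\E[f(y_K)-f^\star]\le\phi(y^\star)+\sum_{k=1}^K\E\Big[\frac1{r'}\|\alpha_kg_k\|_*^{r'}-A_k\big(f(x_k)-f(y_k)\big)\Big].
\label{eq:potential}
\end{align}
\end{lemma}

By strong growth, the positive term in the sum is controlled by $\|\nabla f(x_k)\|_*$. It therefore suffices that $y_k$ decreases $f$ by a multiple of $\|\nabla f(x_k)\|_*^2$ \emph{on average}. The decrease may come from a small fraction of the iterations.

\subsection{Selecting the sequence $\{y_k\}$}
The next lemma shows that a noisy gradient step makes progress in every norm, as long as the relative variance is below one.

\begin{lemma}
\label{le:descent}
Suppose $\E[\bar g]=\nabla f(x)$ and $\E\|\bar g-\nabla f(x)\|_*^2\le\beta^2\|\nabla f(x)\|_*^2$ with $0\le\beta<1$. If $y$ minimizes $(1-\beta)\langle\bar g,u\rangle+\frac L2\|u-x\|^2$ over $u$, then
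\[
\E[f(y)]\le f(x)-\frac{(1-\beta)^2}{2L}\|\nabla f(x)\|_*^2 .
\]
\end{lemma}

For $\rho\ge1$, we reach this regime by averaging.

\begin{lemma}
\label{le:batch}
If $\xi_1,\dots,\xi_b$ are i.i.d.\ with mean zero, then $\E\|\frac1b\sum_i\xi_i\|_*^2\le4\tau_b(X)^2\,\E\|\xi_1\|_*^2$. Moreover, $\tau_{mk}(X)\le\tau_m(X)\tau_k(X)$ for all $m,k\ge1$.
\end{lemma}

When a batch costs more than the whole budget, we use dual averaging alone.

\begin{lemma}
\label{le:slow}
Let $\phi$ be a prox-function of order $2$ and suppose Eq.\ \eqref{eq:sg} holds. There is an algorithm with $N$ calls whose output $y$ satisfies, for every $u\in\R^n$,
\[
\E[f(y)]-f^\star\le2\big(f(u)-f^\star\big)+\frac{4(1+\sqrt\rho)^2L\,\phi(u)}{N}.
\]
\end{lemma}

\subsection{Bounding the error from below}
\label{sec:lower}
Both constructions hide the support of the minimizer among many coordinates. The oracle samples the gradient so that a typical call discloses at most one hidden coordinate. The difficulty is to do this within the variance budget, at every point of $\R^n$.

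\begin{proposition}
\label{pr:finite}
Let $2\le p\le q<\infty$. There is $c_q>0$ such that, for all integers $1\le m\le N$,
\[
\Err_{p,q}\big(N,\,34^2m^{2/q}\big)\ge c_q\,\frac{m^{1+2/q}}{N^{1+2/p}} .
\]
\end{proposition}

The objective is a smoothed maximum of shifted coordinates, as in \cite{GN15}. There, the smoothing is small enough that one new coordinate is active at a time. We increase it by the factor $m^{1+2/q}$, which lowers the smoothness constant by the same factor. About $m$ hidden coordinates are then active together, and sampling one of them costs relative variance $O(m^{2/q})$.

\begin{proposition}
\label{pr:infinity}
Let $2\le p\le\infty$. For every $\rho>1$ there is $c_\rho>0$ such that $\Err_{p,\infty}(N,\rho)\ge c_\rho N^{-2/p}$, and this bound already holds in dimension $O_\rho(N)$. Also, $\Err_{p,\infty}(N,1)\ge c\,(N\log2N)^{-2/p}$ for an absolute constant $c>0$.
\end{proposition}

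Sampling one coordinate of a spread-out vector gives an $\ell_1$ error of about twice its norm, which suggests a threshold at $\rho=4$. To reach $\rho=1$, we make the objective invariant under adding a constant to all coordinates. The entries of the gradient then sum to zero. Its hidden negative part is balanced by a positive part of equal mass that says almost nothing about the minimizer. This doubles the norm of the gradient and leaves the sampling error essentially unchanged.

\section{Applications}
\label{sec:applications}

\subsection{Sign descent with compressed gradients}
Let $X=\ell_\infty^n$ and $\phi=\frac12\|\cdot\|_2^2$. The gradient step in Algorithm \ref{al:main} can be taken as
\[
y_k=x_k-\frac{1-\beta}{L}\|\bar g_k\|_1\operatorname{sign}(\bar g_k).
\]
Natural compression \cite{HHH19} rounds each entry $t$ of the gradient to a neighbouring signed power of two, without bias and with variance at most $t^2/8$. By Minkowski's inequality, it satisfies Eq.\ \eqref{eq:sg} with $\rho=1/8$. Theorem \ref{th:upper} then gives the error $O(L\|y^\star\|_2^2/N^2)$ in every dimension.

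For a general oracle with fixed $\rho>1$, comparing the $\ell_1$ and $\ell_2$ norms gives $\tau_b(X)^2\le n/b$. Theorem \ref{th:upper} now gives $O(nL\|y^\star\|_2^2/N^2)$, which improves on Lemma \ref{le:slow} once $N$ is a large multiple of $n$. Hence the dimension in the first part of Proposition \ref{pr:infinity} has the right order for $p=2$.

\subsection{Problems with constraints}
Consider minimizing $f$ over a closed convex set $C$. In this subsection, $y^\star$ and $f^\star$ refer to the constrained problem. Let $\mathcal N_C(x)$ be the normal cone, and define $S(x)\coloneqq\min_{\nu\in\mathcal N_C(x)}\|\nabla f(x)+\nu\|_*$. We assume that, for $x\in C$,
\begin{align}
\E[g(x)]=\nabla f(x),\qquad\E\|g(x)-\nabla f(x)\|_*^2\le\rho\,S(x)^2 .
\label{eq:slope}
\end{align}
This coincides with Eq.\ \eqref{eq:sg} in the interior of $C$ and is stronger on the boundary.

\begin{proposition}
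\label{pr:constraints}
Let $f$ be convex and $L$-smooth on $\R^n$, let $\phi$ be a prox-function of order $2$, and let $y_0\in C$. Suppose Eq.\ \eqref{eq:slope} holds and $128\rho\,\tau_b(X)^2\le1$. There is an algorithm that makes $(K+1)b$ calls, all in $C$, and returns $y_K\in C$ with
\[
\E[f(y_K)]-f^\star\le\frac{256L\phi(y^\star)+9(f(y_0)-f^\star)+S(y_0)^2/L}{(K+3)^2}.
\]
\end{proposition}

Thus, under Eq.\ \eqref{eq:slope}, B-convex families retain the accelerated rate on every closed convex set. We do not claim that the dependence on $\rho$ in this extension is optimal.

\clearpage
\appendix
\section*{Supplementary Material}

\section{Background and related work}

\textbf{Background.} With exact gradients, the optimal high-dimensional rate for $p=q\in[2,\infty)$ is $N^{-1-2/p}$. The upper bound is due to \cite{NN85}, and lower bounds are in \cite{GN15,DG20}. The setting in which the domain and the smoothness are described by different norms is studied in \cite{LGD26}. The influence of $\ell_p$ geometry on stochastic optimization with bounded noise goes back to \cite{NY83}. The link between B-convexity, averaging and copies of $\ell_1^m$ is classical \cite{Bec62,Pis73}. We reproduce the short arguments that we need, so that they apply to families of spaces.

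\textbf{Related work.} The Euclidean upper bound $O((1+\rho)^2/N^2)$ is due to \cite{VBS19}; see also \cite{GSW24}. Related Euclidean lower bounds are known for compressed gradients \cite{HHY23}. The semi-stochastic scheme of \cite{MPS24} also accepts any step with sufficient expected progress, but it uses exact gradients in its dual sequence. The method of \cite{DGG21} couples a Euclidean gradient step with a non-Euclidean mirror step for random directional derivatives. Its rate involves the product of two noise constants, as does Eq.\ \eqref{eq:upper}. Computing an expensive gradient at random times is familiar from loopless variance reduction \cite{KHR19}.

Eq.\ \eqref{eq:sg} implies that the variance is at most $2\rho L(f(x)-f^\star)$. Under this weaker assumption the optimal rate is $1/N$ \cite{WS21,IJLL23}. Theorem \ref{th:dichotomy} identifies when strong growth gives more. Proposition \ref{pr:finite} builds on the smoothed maximum of \cite{GN15}, and Lemma \ref{le:bias} uses the rare Bernoulli disclosures of \cite{ACD23}. Proposition \ref{pr:constraints} combines a hybrid proximal extragradient step \cite{MS13} with the gradient-difference term used in \cite{VWJT22}. Euclidean results with noise bounded by the gradient mapping are in \cite{BG25}.

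\section{Preliminaries}

We use the following standard facts.
\begin{itemize}
\item[(F1)] A convex $L$-smooth function on $\R^n$ satisfies $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|_*^2$. In particular, its gradient is $L$-Lipschitz. The conjugate of a closed $\sigma$-strongly convex function is $1/\sigma$-smooth in the dual norm \cite{Nes05,Nes18}.
\item[(F2)] For $1<t\le2$, the function $\frac12\|\cdot\|_t^2$ is $(t-1)$-strongly convex w.r.t.\ $\|\cdot\|_t$ \cite{BCL94}. For $2\le p<\infty$, the function $2^{p-2}|\cdot|^p/p$ is a prox-function of order $p$ on $\R$ \cite[Sec.\ 4.2]{Nes18}. Summing over coordinates, $2^{p-2}\|\cdot\|_p^p/p$ is one on $\ell_q^n$ for every $q\ge p$.
\item[(F3)] For $1\le t<\infty$, the space $\ell_t$ has Rademacher type $\min\{t,2\}$ \cite[Ch.\ 9]{LT91}. By H\"older's inequality, $\tau_b(\ell_q^n)\le C_q\,b^{-1/\max\{q,2\}}$ for $1<q<\infty$.
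\item[(F4)] For every $n$, each normed space of sufficiently large dimension has a subspace that is $2$-isomorphic to $\ell_2^n$ (Dvoretzky's theorem \cite[Ch.\ 9]{LT91}).
\end{itemize}

The next three lemmas convert one oracle into another.

\begin{lemma}[Removing a small bias]
\label{le:bias}
Let $0<\varepsilon\le1$. Suppose $\|\E[\bar g]-\nabla f(x)\|_*\le\varepsilon\|\nabla f(x)\|_*$ and $\E\|\bar g-\nabla f(x)\|_*^2\le\kappa^2\|\nabla f(x)\|_*^2$. There is a random vector that equals $\bar g$ with probability at least $1-\varepsilon$ and satisfies Eq.\ \eqref{eq:sg} at $x$ with $\rho=(\kappa+1)^2$.
\end{lemma}
\begin{proof}
Take $\bar g+(Z/\varepsilon)(\nabla f(x)-\E[\bar g])$, where $Z$ is an independent Bernoulli variable with mean $\varepsilon$. This vector is unbiased. The added term has root mean square norm at most $\sqrt\varepsilon\,\|\nabla f(x)\|_*$.
\end{proof}

\begin{lemma}[Batching and thinning]
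\label{le:thin}
\leavevmode
\begin{itemize}
\item[(i)] For $1<q<\infty$ and $\kappa\ge1$, there is an integer $k=k(q,\kappa)$ with $\Err_{p,q}(N,\rho)\ge\Err_{p,q}(kN,\kappa\rho)$.
\item[(ii)] For all $q$, $\rho\ge1$ and $0<\pi\le1$, we have $\Err_{p,q}(N,9\rho/\pi)\ge\frac12\Err_{p,q}(\lceil2\pi N\rceil,\rho)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By Lemma \ref{le:batch} and (F3), averaging $k$ calls to an oracle with constant $\kappa\rho$ gives an oracle with constant $\rho$.

(ii) Let $g$ have constant $\rho$, and let $Z$ be an independent Bernoulli variable with mean $\pi$. The oracle $(Z/\pi)g$ is unbiased. Its relative root mean square error is at most $(1+\sqrt\rho)/\sqrt\pi+1\le3\sqrt{\rho/\pi}$. An algorithm that calls it $N$ times needs $g$ only when $Z=1$. Draw the $N$ coins in advance, conditioned on having at most $2\pi N$ successes. This event has probability at least $1/2$ and the error is non-negative, so conditioning at most doubles the expected error.
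\end{proof}

\begin{lemma}[Changing the space]
\label{le:transfer}
Let $Y=(\R^n,|\cdot|)$ and $0\le\gamma<1$. Let $U:Y^*\to X^*$ be linear, with $(1-\gamma)|a|_*\le\|Ua\|_*\le|a|_*$, and let $Q:X\to Y$ be its adjoint. Every $w\in Y$ has a preimage under $Q$ of norm at most $|w|/(1-\gamma)$. Suppose $f$ is convex and $L$-smooth on $Y$, with an oracle $g$ of constant $\rho$. Then $f\circ Q$ is convex and $L$-smooth on $X$, and $Ug(Qx)$ is an oracle for it with constant $\rho/(1-\gamma)^2$. An algorithm for $f\circ Q$ yields one for $f$ with the same error and number of calls.
\end{lemma}
\begin{proof}
The functional $Ua\mapsto\langle a,w\rangle$ has norm at most $|w|/(1-\gamma)$, and a Hahn--Banach extension is the required preimage. The claims on smoothness and noise follow from $\|Q\|\le1$ and $\nabla(f\circ Q)(x)=U\nabla f(Qx)$. For the last claim, apply $Q$ to the queries and the output, and $U$ to the answers.
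\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Lemma \ref{le:potential}}
Let $\phi^*$ be the conjugate of $\phi$, and define $V_k(u)\coloneqq\phi^*(s_k)-\langle s_k,u\rangle+\phi(u)$. Then $V_k(u)\ge0$ and $V_0(u)\le\phi(u)$. Since $s_{k-1}\in\partial\phi(v_{k-1})$, Definition \ref{def:prox} gives
\[
\phi^*(s_{k-1}+d)\le\phi^*(s_{k-1})+\langle d,v_{k-1}\rangle+\max_w\Big\{\langle d,w\rangle-\frac1r\|w\|^r\Big\}.
\]
The maximum equals $\|d\|_*^{r'}/r'$. With $d=-\alpha_kg_k$, we obtain
\begin{align}
V_k(u)-V_{k-1}(u)\le-\alpha_k\langle g_k,v_{k-1}-u\rangle+\frac1{r'}\|\alpha_kg_k\|_*^{r'}.
\label{eq:da}
\end{align}
By convexity and the definition of $x_k$,
\begin{align*}
A_kf(x_k)-A_{k-1}f(y_{k-1})-\alpha_kf^\star&\le\langle\nabla f(x_k),A_kx_k-A_{k-1}y_{k-1}-\alpha_ky^\star\rangle\\
&=\alpha_k\langle\nabla f(x_k),v_{k-1}-y^\star\rangle .
\end{align*}
Add this to Eq.\ \eqref{eq:da} with $u=y^\star$. The inner products cancel in expectation. Adding $A_k(f(y_k)-f(x_k))$ to both sides and summing over $k$ gives the result. The expectations are finite by induction, since $\nabla f$ and $\nabla\phi^*$ grow at most linearly. \qed

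\subsection{Proof of Lemma \ref{le:descent}}
We can write $y=x-\frac{1-\beta}Ld$, where $\|d\|=\|\bar g\|_*$ and $\langle\bar g,d\rangle=\|\bar g\|_*^2$. Let $G^2\coloneqq\E\|\bar g\|_*^2$. Jensen's inequality gives $G\ge\|\nabla f(x)\|_*$. By Cauchy--Schwarz,
\[
\E\langle\nabla f(x),d\rangle=G^2-\E\langle\bar g-\nabla f(x),d\rangle\ge G^2-\beta\|\nabla f(x)\|_*G\ge(1-\beta)G^2 .
\]
Smoothness now gives $\E[f(y)]\le f(x)-\frac{(1-\beta)^2}LG^2+\frac{(1-\beta)^2}{2L}G^2$, and the claim follows. \qed

\subsection{Proof of Lemma \ref{le:batch}}
Symmetrization gives $\E\|\sum_i\xi_i\|_*^2\le4\E\|\sum_i\epsilon_i\xi_i\|_*^2$. The first claim follows by applying Eq.\ \eqref{eq:tau} conditionally on the $\xi_i$. For the second, $\sum_{i\le m,\,j\le k}\epsilon_{ij}w_{ij}$ has the same law as $\sum_i\epsilon_i\sum_j\epsilon_{ij}w_{ij}$. Apply Eq.\ \eqref{eq:tau} to the outer sum and then to each inner sum. \qed

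\subsection{Proof of Lemma \ref{le:slow}}
Run the updates of $s_k$ and $v_k$ with $x_k=v_{k-1}$ and the constant weight $\alpha=1/(2(1+\sqrt\rho)^2L)$. By Eq.\ \eqref{eq:sg} and (F1), $\E\|g_k\|_*^2\le2L(1+\sqrt\rho)^2\E[f(x_k)-f^\star]$. Summing Eq.\ \eqref{eq:da} and using convexity,
\[
\alpha\sum_{k=1}^N\E[f(x_k)-f(u)]\le\phi(u)+\frac\alpha2\sum_{k=1}^N\E[f(x_k)-f^\star].
\]
Rearrange, and let $y$ be the mean of $x_1,\dots,x_N$. \qed

\subsection{Proof of Theorem \ref{th:upper}}
The vector $\bar g_k$ satisfies the assumption of Lemma \ref{le:descent}. This is immediate in case (a), and it follows from Lemma \ref{le:batch} in case (b). Let $w_k\coloneqq\alpha_k(1+\sqrt\rho)\|\nabla f(x_k)\|_*$, and let $\E_k$ denote expectation conditional on the first $k-1$ iterations. Since $r'\le2$, we have $\E_k\|\alpha_kg_k\|_*^{r'}\le w_k^{r'}$. Since $A_k=ak(k+1)/2\ge\alpha_k^2/(2a)$,
\[
A_k\,\E_k[f(x_k)-f(y_k)]\ge\frac{A_k(1-\beta)^2}{2bL}\|\nabla f(x_k)\|_*^2\ge\frac{w_k^2}{4a\LL}.
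\]
The $k$th term in Eq.\ \eqref{eq:potential} is therefore at most $\E[w_k^{r'}-w_k^2/(4a\LL)]$.

If $r=2$, this is zero. If $r>2$, the expression in brackets is positive only when $w_k^{2-r'}<4a\LL$. It is then at most $(4a\LL)^{r/(r-2)}=D/K$. In both cases the right-hand side of Eq.\ \eqref{eq:potential} is at most $2D$. Dividing by $A_K\ge aK^2/2$ gives Eq.\ \eqref{eq:upper}.

Each iteration makes two calls in expectation. For the last claim, draw the coins in advance, conditioned on having at most $2K/b$ successes. As in Lemma \ref{le:thin}, this at most doubles the expected error. \qed

\subsection{Proof of Theorem \ref{th:dichotomy}}
For (i) and (ii), we apply Theorem \ref{th:upper} with $r=2$ and $K=\lfloor N/3\rfloor$. If $N<3$, we return $v_0$, whose error is at most $\frac12\|v_0-y^\star\|^2\le1$. Part (i) follows from choice (a). For (ii), suppose $\tau_m(X)\le\tau<1$ on $\F$. Lemma \ref{le:batch} gives $\tau_{m^k}(X)\le\tau^k$, so a single $b$ satisfies choice (b) for all $X\in\F$.

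Part (iv) is Proposition \ref{pr:infinity} with $p=2$, because $\frac12\|\cdot\|_2^2$ is a prox-function of order $2$ on $\ell_\infty^n$. The upper bound in (iii) is Lemma \ref{le:slow} with $u=y^\star$.

It remains to prove the lower bound in (iii). Fix $\rho_0\in(1,\rho)$ and $\gamma\in(0,1/2]$ with $\rho_0\le(1-\gamma)^2\rho$. Let $n$ be the dimension in Proposition \ref{pr:infinity} for $N$, $\rho_0$ and $p=2$.

\emph{A copy of $\ell_1^n$.} Since $\sup_{X\in\F}\tau_n(X)=1$, there is a sequence of spaces in $\F$, and of vectors in their duals, with $\sum_i\|w_i\|_*^2=n$ and $\E\|\sum_i\epsilon_iw_i\|_*^2\to n^2$. Each of the $2^n$ signed sums has norm at most $\sum_i\|w_i\|_*\le n$. Hence all their norms tend to $n$, and $\sum_i(\|w_i\|_*-1)^2\to0$. After normalizing, we obtain $X\in\F$ and unit vectors $w_i\in X^*$ whose signed sums all have norm at least $n-\gamma$.

A unit vector that norms $\sum_i\epsilon_iw_i$ has inner product at least $1-\gamma$ with every $\epsilon_iw_i$. Taking $\epsilon_i$ to be the sign of $a_i$, we see that $Ua\coloneqq\sum_ia_iw_i$ satisfies $(1-\gamma)\|a\|_1\le\|Ua\|_*\le\|a\|_1$. We can thus apply Lemma \ref{le:transfer} with $Y=\ell_\infty^n$.

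\emph{A prox-function.} For each sign vector $\epsilon$, choose $x_\epsilon$ with $Qx_\epsilon=\epsilon$ and $\|x_\epsilon\|\le2$. Define the linear map $Tw\coloneqq\E_\epsilon[\langle\epsilon,w\rangle x_\epsilon]$. Then $QTw=w$ and $\|Tw\|\le2\|w\|_2$. Let $|\cdot|_0$ be any Euclidean norm on $X$ that dominates $\|\cdot\|$, and set
\[
\phi(x)\coloneqq4\|Qx\|_2^2+|x-TQx|_0^2 .
\]
This quadratic form satisfies $2\phi(x)\ge2\|TQx\|^2+2\|x-TQx\|^2\ge\|x\|^2$, so it is a prox-function of order $2$. If $y^\star$ minimizes $f$, then $Ty^\star$ minimizes $f\circ Q$, and $\phi(Ty^\star)=4\|y^\star\|_2^2$. Proposition \ref{pr:infinity}, scaled to $\|y^\star\|_2\le1/2$, now gives $\Err_\F(N,\rho)\ge c_{\rho_0}/(4N)$. \qed

\subsection{Proof of Theorem \ref{th:lq}}
Implied constants in this proof depend only on $p$ and $q$.

\emph{Upper bounds.} The origin has error at most $\frac12\|y^\star\|_q^2\le\frac12$. This covers $N\le\rho$, the case $N<3$, and the middle range when $p=q$.

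For $q<\infty$, fact (F3) allows $b=O(\rho^{\max\{q,2\}/2})$ in Theorem \ref{th:upper}. With the prox-functions from (F2), the error is $O(\rho^{1+q/2}/N^{1+2/p})$ if $2\le p\le q$, and $O(\rho^2/N^2)$ if $1<p=q<2$.

In the middle range, let $m=\lceil(N/\rho)^{1/(1-2/q)}\rceil$. Let $u$ keep the $m$ entries of $y^\star$ of largest magnitude and set the others to zero. The discarded entries have magnitude at most $m^{-1/p}$, so $\|u-y^\star\|_q\le m^{1/q-1/p}$. Also, $\|u\|_2\le m^{1/2-1/p}$. Lemma \ref{le:slow} with $\phi=\frac12\|\cdot\|_2^2$ gives the error
\[
O\big(m^{2/q-2/p}+\rho\,m^{1-2/p}/N\big)=O\big((\rho/N)^\theta\big).
\]

\emph{Lower bounds for $2\le q<\infty$.} If $N\ge\rho^{q/2}$, use Lemma \ref{le:thin}(i) with $\kappa=34^2$, and then Proposition \ref{pr:finite} with $m=\lfloor\rho^{q/2}\rfloor$. This proves the last case of Eq.\ \eqref{eq:lq}.

For the other cases, the two parts of Lemma \ref{le:thin} give, with $k=k(q,9)$,
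\[
\Err_{p,q}(N,\rho)\ge\Err_{p,q}(kN,9\rho)\ge\tfrac12\Err_{p,q}(\lceil2k\pi N\rceil,\pi\rho)\qquad\text{for }1/\rho\le\pi\le1 .
\]
If $N\le\rho$, take $\pi=1/\rho$. The right-hand side is at least $\frac12\Err_{p,q}(2k,1)=\Omega(1)$. If $\rho<N<\rho^{q/2}$, choose $\pi$ so that $\pi\rho=(N/\rho)^{2/(q-2)}$. Then $\pi N=(\pi\rho)^{q/2}$, and the case already proved gives $\Omega((\pi\rho)^{1-q/p})=\Omega((\rho/N)^\theta)$.

\emph{Lower bounds for $q=\infty$.} Here $\theta=2/p$. For $2\le\rho\le18$, apply Proposition \ref{pr:infinity} with constant $2$. For $\rho>18$, first apply Lemma \ref{le:thin}(ii) to get $\Err_{p,\infty}(N,\rho)\ge\frac12\Err_{p,\infty}(\lceil36N/\rho\rceil,2)$.

\emph{Lower bounds for $1<q<2$.} By (F4), Lemma \ref{le:transfer} applies with $Y=\ell_2^n$, $\gamma=1/2$, and $X$ an $\ell_q$ space of large dimension. Together with Lemma \ref{le:thin}(i), it gives $\Err_{q,q}(N,\rho)\ge\Err_{q,q}(kN,4\rho)\ge\frac14\Err_{2,2}(kN,\rho)$, where $k=k(q,4)$. \qed

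\section{Proofs of Section \ref{sec:lower}}

In both proofs the instance is random. A lower bound on the average error implies that each algorithm fails on some fixed instance. We may also fix the algorithm's random seed.

\subsection{Proof of Proposition \ref{pr:finite}}
Let $M=3N$, $\eta=m^{1+2/q}$ and $c=(1,2,\dots,M)$. For $t\in\R^M$, define
\[
\Psi(t)\coloneqq\max\Big\{\langle\lambda,c-t\rangle-\frac\eta2\|\lambda\|_{q'}^2\ :\ \lambda\ge0,\ \sum_j\lambda_j\le1\Big\},
\]
and let $\lambda(t)$ be the maximizer. By (F1) and (F2), $\Psi$ is convex and $(q-1)/\eta$-smooth w.r.t.\ $\|\cdot\|_q$, with $\nabla\Psi(t)=-\lambda(t)$. Also, $\Psi\ge0$ and $\Psi(c)=0$.

Let $d$ be the gradient of $\frac12\|\cdot\|_{q'}^2$ at $\lambda=\lambda(t)$. It has the same support as $\lambda$, and $\|d\|_q=\|\lambda\|_{q'}$. The optimality conditions give a multiplier $\nu\ge0$ such that
\begin{align}
\eta\,d_j=(c_j-t_j-\nu)_+\quad\text{for all }j,\qquad\text{and}\quad\sum_j\lambda_j=1\ \text{ if }\nu>0 .
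\label{eq:kkt}
\end{align}

\begin{lemma}
\label{le:mass}
Suppose $t_j=0$ for all $j$ in a non-empty set $H$, and let $\lambda=\lambda(t)$. Then
\[
\sum_{j\in H}\lambda_j\le2m^{1/q}\|\lambda\|_{q'}\qquad\text{and}\qquad\|\lambda\|_{q'}\ge\frac1{M+\eta}.
\]
\end{lemma}
\begin{proof}
If $\|\lambda\|_{q'}\ge m^{-1/q}$, the first claim follows from $\sum_j\lambda_j\le1$. Otherwise, let $k$ be the number of $j\in H$ with $\lambda_j>0$. By Eq.\ \eqref{eq:kkt}, the corresponding numbers $\eta d_j$ are positive and at least $1$ apart. If $k\ge2$, H\"older's inequality gives
\[
m^{1+1/q}\ge\eta\|d\|_q\ge\Big(\sum_{i=1}^{k-1}i^q\Big)^{1/q}\ge\frac{k(k-1)^{1/q}}2\ge\frac{k^{1+1/q}}4 .
\]
Thus $k\le4m$ in all cases, and $\sum_{j\in H}\lambda_j\le k^{1/q}\|\lambda\|_{q'}\le2m^{1/q}\|\lambda\|_{q'}$.

For the second claim, if $\nu>0$ then $\|\lambda\|_{q'}\ge1/M$. If $\nu=0$, then $\eta\|d\|_q\ge c_j\ge1$ for any $j\in H$.
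\end{proof}

\emph{The objective.} The variable $x$ consists of $M$ blocks of $n$ coordinates. Let $J_1,\dots,J_M$ be independent and uniform on $\{1,\dots,n\}$. Let $e_j$ be the coordinate vector at position $J_j$ of block $j$, and put $t_j(x)=\langle e_j,x\rangle$. With $B=2\|c\|_q$, define
\[
f(x)\coloneqq\Psi(t(x))+P(x),\qquad P(x)\coloneqq\frac1{2\eta}\big(\|x\|_q-B\big)_+^2 .
\]
The function $P$ is the conjugate of $B\|\cdot\|_{q'}+\frac\eta2\|\cdot\|_{q'}^2$. Hence $f$ is convex and $L$-smooth with $L=2(q-1)/\eta$. Its minimum is $0$, attained at $y^\star=\sum_jc_je_j$, and $\|y^\star\|_p\le R\coloneqq M^{1+1/p}$.

With $\lambda=\lambda(t(x))$, the gradient is $\nabla P(x)-\sum_j\lambda_je_j$. We claim that the two terms cannot cancel:
\begin{align}
\|\lambda\|_{q'}\le4\|\nabla f(x)\|_{q'}.
\label{eq:nocancel}
\end{align}
This is clear if $\|x\|_q\le B$. Otherwise, note from Eq.\ \eqref{eq:kkt} that $\lambda_j>0$ implies $t_j<c_j$. Therefore
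\[
\langle\nabla f(x),x\rangle\ge\|\nabla P(x)\|_{q'}\|x\|_q-\langle\lambda,c\rangle\ge\big(\|\nabla P(x)\|_{q'}-\tfrac12\|\lambda\|_{q'}\big)\|x\|_q .
\]
So $\|\nabla f(x)\|_{q'}\ge\|\nabla P(x)\|_{q'}-\frac12\|\lambda\|_{q'}$. Adding the inequality $\|\nabla f(x)\|_{q'}\ge\|\lambda\|_{q'}-\|\nabla P(x)\|_{q'}$ proves Eq.\ \eqref{eq:nocancel}.

\emph{The oracle.} Let $\varepsilon=1/(4N)$. We first define a slightly biased answer $\bar g$. Choose $B'$ so that $\|x\|_q>B'$ implies $P(x)\ge N$ and $\|\nabla P(x)\|_{q'}\ge1+1/\varepsilon$. At such points, let $\bar g=\nabla P(x)$. Its error is $\|\lambda\|_{q'}\le1\le\varepsilon\|\nabla f(x)\|_{q'}$.

For $\|x\|_q\le B'$, let $H=\{j:|t_j(x)|\le\delta\}$, where $\delta\in(0,1]$ is fixed below. Obtain $\bar t$ from $t(x)$ by setting the entries in $H$ to zero. Put $\bar\lambda=\lambda(\bar t)$ and $\Lambda=\sum_{j\in H}\bar\lambda_j$. Draw $I\in H$ with probabilities $\bar\lambda_j/\Lambda$, and let
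\[
\bar g=\nabla P(x)-\sum_{j\notin H}\bar\lambda_je_j-\Lambda e_I .
\]
The last term is omitted if $\Lambda=0$. If $H$ is empty, this answer is exact.

If $H$ is not empty, the bias has norm $\|\lambda-\bar\lambda\|_{q'}\le(q-1)M^{1/q}\delta/\eta$. By the second part of Lemma \ref{le:mass}, we can fix $\delta$ so that this is always at most $\varepsilon\|\bar\lambda\|_{q'}/8$. Eq.\ \eqref{eq:nocancel} then gives $\|\bar\lambda\|_{q'}\le2\|\lambda\|_{q'}\le8\|\nabla f(x)\|_{q'}$. Thus the bias is at most $\varepsilon\|\nabla f(x)\|_{q'}$. By the first part of Lemma \ref{le:mass},
\[
\|\bar g-\E[\bar g]\|_{q'}\le2\Lambda\le32m^{1/q}\|\nabla f(x)\|_{q'} .
\]
Lemma \ref{le:bias} now provides an oracle with constant $34^2m^{2/q}$ that returns $\bar g$ with probability at least $1-\varepsilon$. Neither $B'$ nor $\delta$ depends on $n$.

\emph{What the algorithm learns.} Call an index $j$ \emph{disclosed} once it has been drawn as $I$. Consider an ideal run in which every answer is $\bar g$, computed as if $t_j(x)=0$ for all undisclosed $j$. In this run, the undisclosed $J_j$ remain uniform given the past.

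A point with $\|x\|_q\le B'$ has at most $(B'/\delta)^q$ entries of magnitude above $\delta$. Consider the event that one of the $N$ queries, or the output, has norm at most $B'$ and has $|t_j(x)|>\delta$ for an index $j$ that is undisclosed at that time. Its probability is at most $(N+1)(B'/\delta)^q/n$, which is at most $1/4$ for large $n$. The correction of Lemma \ref{le:bias} is used in some call with probability at most $N\varepsilon=1/4$. Outside these two events, the real and ideal runs coincide when they use the same randomness.

Suppose neither event occurs, and let $y$ be the output. If $\|y\|_q>B'$, then $f(y)\ge N$. Otherwise, at least $N\ge m$ of the indices $N+1,\dots,3N$ are undisclosed, and each of them has $c_j-t_j(y)\ge N$. Taking $\lambda$ uniform on $m$ of these indices,
\[
f(y)\ge N-\frac\eta2m^{-2/q}=N-\frac m2\ge\frac N2 .
\]
The expected error is therefore at least $N/4$. Dividing by $LR^2=2(q-1)(3N)^{2+2/p}/m^{1+2/q}$ completes the proof. \qed

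\subsection{Proof of Proposition \ref{pr:infinity}}
We use an integer $M$ and a number $0<\delta\le2^{-18}$ with $1/\delta$ an integer. Both are fixed at the end. The dimension is $n=M/\delta$.

\emph{The objective.} Let $J_1,\dots,J_M$ be independent and uniform on $\{1,\dots,n\}$. For $x\in\R^n$, let $z=x-\frac1n\langle\1,x\rangle\1$. Put $u_j=e_{J_j}-\frac1n\1$, where $e_i$ now denotes the $i$th coordinate vector, so that $z_{J_j}=\langle u_j,x\rangle$. Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\min\{t_+,1\}$, and let
\[
f(x)\coloneqq\frac1M\sum_{j=1}^M\psi(2-z_{J_j})+P(x),\qquad P(x)\coloneqq\frac12\Big(\frac{\|z\|_2}{\sqrt n}-\frac18\Big)_+^2 .
\]
Both terms are convex. With respect to $\|\cdot\|_\infty$, the first is $4$-smooth and the second is $1$-smooth.

Let $y^\star$ equal $3$ on $\{J_1,\dots,J_M\}$ and $0$ elsewhere. At this point $z_{J_j}\ge3-3\delta\ge2$ and $\|z\|_2/\sqrt n\le3\sqrt\delta\le1/8$. Hence $f(y^\star)=0=f^\star$, and $\|y^\star\|_p\le3M^{1/p}$.

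Write $\lambda_j=\psi'(2-z_{J_j})/M\in[0,1/M]$, $\Lambda=\sum_j\lambda_j\le1$ and $\Gamma=\|\nabla f(x)\|_1$. We have
\[
\nabla f(x)=\nabla P(x)-\sum_j\lambda_ju_j,\qquad\nabla P(x)=\Big(1-\frac{\sqrt n}{8\|z\|_2}\Big)_+\frac zn ,
\]
with $\nabla P(x)=0$ if $z=0$. On the set $\{J_j:\lambda_j>0\}$ we have $z_i<2$. The entries of $\nabla f(x)$ on this set therefore sum to at most $-\Lambda+\delta+2\delta$. Since all entries of $\nabla f(x)$ sum to zero,
\begin{align}
\Gamma\ge2\Lambda-6\delta .
\label{eq:double}
\end{align}

Call $x$ \emph{good} if the set $\{i:z_i>1\}$ has at most $n/16$ elements and contains $J_j$ for at least $M/2$ values of $j$. We claim that
\begin{align}
f(x)\ge2^{-7}\quad\text{and}\quad\Gamma\ge2^{-7}\qquad\text{if $x$ is not good.}
\label{eq:notgood}
\end{align}
Suppose first that more than $M/2$ values of $j$ have $z_{J_j}\le1$. Then $f(x)\ge1/4$ and $\Lambda\ge1/2$, so Eq.\ \eqref{eq:double} gives the claim. Otherwise, more than $n/16$ entries of $z$ exceed $1$. Then $\|z\|_2\ge\sqrt n/4$, which gives $P(x)\ge2^{-7}$ and $\|\nabla P(x)\|_1\ge1/32$. Thus $\Gamma\ge1/32-2\Lambda$, and adding Eq.\ \eqref{eq:double} gives $\Gamma\ge1/64-3\delta\ge2^{-7}$.

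\emph{The oracle.} At good points the oracle is exact. At other points, let $\hat\Lambda$ be the smallest element of $\{\delta,2\delta,\dots,1\}$ that is at least $\Lambda$. Draw $I=j$ with probability $\lambda_j/\hat\Lambda$, and $I=0$ with the remaining probability. With $u_0=0$ and $\lambda_0=0$, return
\[
g=\nabla P(x)-\hat\Lambda u_I .
\]
This answer is unbiased. If $I\ne0$, the triangle inequality gives
\[
\|g-\nabla f(x)\|_1\le(\hat\Lambda-\lambda_I)+(\Lambda-\lambda_I)+(\hat\Lambda-\Lambda)=2(\hat\Lambda-\lambda_I).
\]
The final bound also holds for $I=0$. Using $\sum_j\lambda_j^2\ge\Lambda^2/M$, $\hat\Lambda^2-\Lambda^2\le2\delta$, and Eqs.\ \eqref{eq:double} and \eqref{eq:notgood},
\begin{align}
\E\|g-\nabla f(x)\|_1^2&\le4\hat\Lambda\,\E[\hat\Lambda-\lambda_I]=4\hat\Lambda^2-4\sum_j\lambda_j^2\notag\\
&\le\Big(1-\frac1M\Big)(\Gamma+6\delta)^2+8\delta\le\Big(1-\frac1M+2^{18}\delta\Big)\Gamma^2 .
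\label{eq:variance}
\end{align}

\emph{What the algorithm learns.} At a point that is not good, the answer is determined by $x$, the pair $(\hat\Lambda,I)$, and $J_I$ if $I\ne0$. Give a pair the weight $1/(M\delta)$ if $I\ne0$, and the weight $1$ if $I=0$. Given $J=(J_1,\dots,J_M)$ and the past, the probability of any pair is at most its weight. The total weight of all pairs is $\delta^{-1}(\delta^{-1}+1)\le2/\delta^2$.

Regard the output as point number $N+1$. For a fixed sequence $\sigma$ of $k\le N$ pairs, let $w(\sigma)$ be the product of their weights. Let $x(\sigma,J)$ be the next point that the algorithm would produce after the answers described by $\sigma$. This point depends on at most $k$ of the $J_j$, whose indices are fixed by $\sigma$. For it to be good, at least $M/2-k$ of the other $J_j$ must fall in a set of density at most $1/16$ that is independent of them. A union bound over subsets of indices gives
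\[
\Pr\big[x(\sigma,J)\text{ is good}\big]\le2^M16^{k-M/2}=16^k2^{-M}.
\]
Given $J$, the probability that the first $k$ points are not good and produce $\sigma$ is at most $w(\sigma)$. Hence the probability that the first good point is point number $k+1$ is at most
\[
\sum_\sigma w(\sigma)\,16^k2^{-M}\le(32/\delta^2)^k\,2^{-M}.
\]
Summing over $k=0,\dots,N$, a good point appears with probability at most $1/2$, provided that
\begin{align}
M\ge2+N\log_2(32/\delta^2).
\label{eq:M}
\end{align}
By Eq.\ \eqref{eq:notgood}, the expected error is then at least $2^{-8}$. After dividing by $LR^2=45M^{2/p}$, it is $\Omega(M^{-2/p})$.

\emph{Parameters.} For $\rho>1$, fix $\delta\le2^{-18}\min\{1,\rho-1\}$ and take the smallest $M$ that satisfies Eq.\ \eqref{eq:M}. Then $M$ and $n$ are $O_\rho(N)$. For $\rho=1$, take $\delta=2^{-18}/M$. Eq.\ \eqref{eq:M} becomes $M\ge2+N(41+2\log_2M)$, which holds for some $M=O(N\log2N)$. In both cases, Eq.\ \eqref{eq:variance} implies Eq.\ \eqref{eq:sg}. \qed

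\section{Problems with constraints}

\begin{proof}[Proof of Proposition \ref{pr:constraints}]
Let $\eta=1/(8L)$, $A_k=(k+3)^2/(256L)$ and $\alpha_k=A_k-A_{k-1}$. Then $A_k\le2A_{k-1}$ and $\alpha_k^2\le\eta A_k/8$. For $k\ge0$, let $g_k=\nabla f(y_k)+\xi_k$ be the mean of $b$ calls at $y_k$. By Lemma \ref{le:batch}, the conditional second moment of $\|\xi_k\|_*$ is at most $S(y_k)^2/32$.

Set $s_0=0$, define $x_k$ and $v_k$ by the formulas in Algorithm \ref{al:main}, and select
\[
y_k\in\arg\min_{u\in C}\Big\{\langle g_{k-1},u\rangle+\frac1{2\eta}\|u-x_k\|^2\Big\}.
\]
The optimality conditions provide $\nu_k\in\mathcal N_C(y_k)$ such that $w_k\coloneqq g_{k-1}+\nu_k$ satisfies $\|y_k-x_k\|=\eta\|w_k\|_*$ and $\langle w_k,y_k-x_k\rangle=-\eta\|w_k\|_*^2$. We then query $g_k$ and update $s_k=s_{k-1}-\alpha_k(g_k+\nu_k)$.

Let $h_k=\nabla f(y_k)+\nu_k$, so that $S(y_k)\le\|h_k\|_*$, and choose $h_0$ with $\|h_0\|_*=S(y_0)$. Let $d_k=\nabla f(y_k)-\nabla f(y_{k-1})$. By (F1), convexity and $\nu_k\in\mathcal N_C(y_k)$,
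\[
A_kf(y_k)-A_{k-1}f(y_{k-1})-\alpha_kf^\star\le A_k\langle h_k,y_k-x_k\rangle+\alpha_k\langle h_k,v_{k-1}-y^\star\rangle-\frac{A_{k-1}}{2L}\|d_k\|_*^2 .
\]
Since $h_k-w_k=d_k-\xi_{k-1}$ and $\|w_k\|_*^2\ge\frac12\|h_k\|_*^2-\|h_k-w_k\|_*^2$,
\[
\langle h_k,y_k-x_k\rangle\le\frac\eta2\big(\|h_k-w_k\|_*^2-\|w_k\|_*^2\big)\le\eta\Big(2\|d_k\|_*^2+2\|\xi_{k-1}\|_*^2-\frac14\|h_k\|_*^2\Big).
\]
The total coefficient of $\|d_k\|_*^2$ is $2\eta A_k-A_{k-1}/(2L)\le0$.

Now add Eq.\ \eqref{eq:da} with $u=y^\star$ and with $h_k+\xi_k$ in place of $g_k$. Its last term has expectation at most $\alpha_k^2\E\|h_k\|_*^2\le\frac\eta8A_k\E\|h_k\|_*^2$. Writing $\Phi_k=A_k(f(y_k)-f^\star)+V_k(y^\star)$, we obtain
\[
\E[\Phi_k-\Phi_{k-1}]\le2\eta A_k\E\|\xi_{k-1}\|_*^2-\frac\eta8A_k\E\|h_k\|_*^2\le\frac\eta8\Big(A_{k-1}\E\|h_{k-1}\|_*^2-A_k\E\|h_k\|_*^2\Big).
\]
Summing over $k$ gives
\[
A_K\,\E[f(y_K)-f^\star]\le\phi(y^\star)+A_0\Big(f(y_0)-f^\star+\frac\eta8S(y_0)^2\Big),
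\]
and dividing by $A_K$ completes the proof.
\end{proof}

\end{document}
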